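# The number of guesses needed to learn a metastable state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direction $B$ is to be learnt from $P=\alpha N$ points in $N$ dimensions, with $N\to\infty$. The points are standard normal across $B$. Along $B$ they follow a known mixture of gaussians with a common width and bounded centres. Near a first order transition, the replica learning curve has a branch above the bayesian performance. We prove that this branch describes a learner who may propose a list of directions. Let $\Phi$ be the replica symmetric free entropy. A list reaching overlap $R$ needs at least $e^{N\Sigma-o(N)}$ entries, where $\Sigma=\max\Phi-\max_{q\ge R^2}\Phi(q)$. This exponent is exact if and only if the second maximum is attained on the learning curve. On the highest branch, wherever its slope is positive, an optimal list is formed by the local minima of the optimal potential that have the replica symmetric distribution of local fields. Their typical number is $e^{N\Sigma+o(N)}$, and the posterior splits into as many separated cells. If moreover $\Sigma>0$, the replica symmetric solution is not the ground state of the optimal potential. This settles, on that branch, a question left open by Buhot and Gordon.

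## I. Introduction

A basic task of unsupervised learning is to find the one direction along which a cloud of high-dimensional points is not normally distributed. When the number of examples is proportional to the dimension, this direction can only be found approximately. One then asks for the largest overlap that the examples allow, and for a cost function that delivers it.

The replica method answers both questions with a single curve $\alpha(R)$, obtained either from bayesian learning or by optimizing the potential in an additive cost function [1,2]. Buhot and Gordon [3] discovered that for two narrow clusters this curve folds back on itself. In a window $\alpha_1<\alpha<\alpha_G$, its upper branch lies strictly above the bayesian overlap. They showed that this branch passes the local test of replica symmetry, and proposed that it can be learnt by minimizing the optimal potential. They left open whether the replica symmetric solution describes the true minimum. No estimator has a larger mean overlap than the normalized posterior mean, so the proposal cannot hold literally. This objection does not say what the branch describes, or how far it is from being learnable.

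Later work gives part of the picture. The bayesian branch has been established rigorously for generalized linear models [4]. Replica symmetric formulas for non-convex costs have been proved at stable global solutions of the associated scalar problem [5]. In the theory of glasses, the free energy difference between the two branches is predicted to count the states of the Gibbs measure [6]. For empirical cost functions, the Kac–Rice method gives mean numbers of critical points, which bound the typical numbers from above [7]. Typical numbers [8] and the splitting of the Gibbs measure [9] have been obtained in certain regimes of gaussian spin glasses. In erasure decoding, the areas of a Maxwell construction are known to count guessed bits [10].

Here we show that the upper branch solves a learning problem exactly. We let the learner propose a list, and ask that one entry have overlap $R$. For the gaussian mixtures defined below, we prove a lower bound on the length of the list for every rule, every $\alpha$ and every $R$. The replica learning curve determines precisely when the bound is attained. To our knowledge, neither the bound nor this meaning of the metastable branch was known.

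The lower bound also counts minima. A suitable set of local minima of the optimal potential is a successful list, so it cannot be small. This gives their typical number without a second moment calculation, whether or not the bayesian overlap vanishes.

Section II sets the framework and states the main theorem. Section III bounds the Gibbs weight of a set of directions chosen from the data. Section IV studies the optimal potential, and Section V deduces the optimal list size. Section VI treats the two-cluster scenario. Section VII compares the metastable solution with the ground state and with bayesian learning.

## II. General framework and list learning

The vector $B$ is uniform on the unit sphere of $\mathbb R^N$, whose uniform probability measure is written $dx$. Given $B$, the $P=\lfloor\alpha N\rfloor$ examples $\xi^\mu$ are independent, with density $(2\pi)^{-N/2}e^{-|\xi|^2/2}L(\xi\cdot B)$. In the notation of [3], $L=e^{-V^*}$. We make the following hypothesis throughout.

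**(H)** The projection $\lambda=\xi\cdot B$ has the law of $a+\sigma z$, where $a$ is bounded, $z$ is an independent standard normal variable and $\sigma>0$. This law is not the standard normal one.

Let $X$ be the matrix with rows $\xi^\mu$, and $\boldsymbol\lambda=XB$. Then $Xw=(w\cdot B)\boldsymbol\lambda+Gw_\perp$, where $w_\perp$ is the component of $w$ orthogonal to $B$ and $G$ is a $P\times(N-1)$ standard gaussian matrix independent of $\boldsymbol\lambda$. For a subset $\mathcal C$ of the sphere put

$$Z(\mathcal C)=\int_{\mathcal C}dx\prod_\mu L(x\cdot\xi^\mu),$$

and write $Z$ when $\mathcal C$ is the whole sphere. The *Gibbs weight* $Z(\mathcal C)/Z$ is the probability that $B\in\mathcal C$ given $X$. Also, $Z$ is the density of $X$ relative to a matrix of pure gaussian noise, for which we write $\mathbb P_0$ and $\mathbb E_0$. Hence, as in the planting method [11],

$$\mathbb E\,[F(X)/Z]=\mathbb E_0F(X)\qquad\text{for }F\ge0. \tag{1}$$

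"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$. Positive constants $C,c_0$ do not depend on $N$ and may change from line to line. The quadratic Wasserstein distance is denoted by $d$, and the empirical law of the local fields $w\cdot\xi^\mu$ by $\nu_w$.

### The learning curve

Let $Dz$ be the standard normal measure. For $0\le q\le1$ set

$$f_q(\omega)=\ln\int Dz\,L(\omega+\sqrt{1-q}\,z).$$

With $v=1-q+q\sigma^2$, gaussian integration gives

$$e^{f_q(\omega)}=v^{-1/2}\,\mathbb E_a\exp\frac{(\sigma^2-1)\omega^2+2a\omega-qa^2}{2v}. \tag{2}$$

Thus $|f_q'|\le C(1+|\omega|)$ and each higher derivative is bounded, uniformly in $q$.

Let $\pi_q$ be the law of $t=\sqrt q\,\lambda+\sqrt{1-q}\,z$, with $z$ independent of $\lambda$, and let $\langle\cdot\rangle$ denote its average. We have $\pi_q=e^{\ell(t)}Dt$, where $\ell(t)=f_q(\sqrt q\,t)$. The replica symmetric free entropy is

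$$\Phi(q)=\alpha I(q)+\frac q2+\frac12\ln(1-q),\qquad I(q)=\langle\ell\rangle,\qquad \Phi^*=\max_{0\le q<1}\Phi(q). \tag{3}$$

Put $\mathcal Kg=g''+(\ell'-t)g'$. The heat equation reads $\partial_q\ell=-\mathcal K\ell/(2q)$, and integration by parts gives $\langle h\,\mathcal Kg\rangle=-\langle h'g'\rangle$. Consequently

$$\partial_q\langle g\rangle=\langle\partial_qg\rangle+\frac{\langle g'\ell'\rangle}{2q},\qquad \langle(\mathcal K\ell)^2\rangle=\langle\ell''^2\rangle+\langle(1-\ell'')\ell'^2\rangle, \tag{4}$$

$$I'(q)=\frac{\langle\ell'^2\rangle}{2q}=\frac12\langle f_q'(\sqrt q\,t)^2\rangle,\qquad I''(q)=\frac{\langle\ell''^2\rangle}{2q^2}=\frac12\langle f_q''(\sqrt q\,t)^2\rangle. \tag{5}$$

In the variable $q=R^2$, the learning curve of [2,3] is

$$\alpha_{\rm opt}(q)=\frac{q}{2(1-q)I'(q)},\qquad\text{so that}\qquad \Phi'(q)=I'(q)\,[\alpha-\alpha_{\rm opt}(q)]. \tag{6}$$

We call $q\in(0,1)$ a *solution* if $\alpha_{\rm opt}(q)=\alpha$. A solution is

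- *stable* if $\alpha_{\rm opt}'(q)>0$;
- *upper* if $\Phi(s)<\Phi(q)$ for all $s>q$;
- *metastable* if $\Phi(q)<\Phi^*$.

Since $\alpha_{\rm opt}$ diverges at $q=1$, the largest solution is always upper.

### Lists

A *list rule* assigns to $X$ a finite set of unit vectors, possibly using independent randomness. Its computational cost is not restricted. Let $\Lambda(\alpha,R)$ be the infimum of the rates $r$ with the following property: for every $\epsilon>0$, some rule with at most $e^{Nr}$ entries contains w.h.p. a vector $J$ with $J\cdot B\ge R-\epsilon$.

Equivalently, a teacher who sees both $B$ and the examples must send $N\Lambda$ nats, to leading order, for the learner to reach overlap $R$ with one guess. Define

$$\Sigma(\alpha,R)=\Phi^*-\max_{R^2\le q<1}\Phi(q). \tag{7}$$

**Theorem 1.** *Assume (H), and let $\alpha>0$ and $0<R<1$.*

*(a) If $r<\Sigma(\alpha,R)$, any rule with at most $e^{Nr}$ entries contains a vector with $J\cdot B\ge R$ with probability tending to zero. In particular $\Lambda(\alpha,R)\ge\Sigma(\alpha,R)$.*

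*(b) The equality $\Lambda(\alpha,R)=\Sigma(\alpha,R)$ holds if and only if the maximum in (7) is attained at a solution. In particular, every upper solution $q$ satisfies*

$$\Lambda(\alpha,\sqrt q)=\Phi^*-\Phi(q).$$

Both halves of the proof use a constraint that holds for all directions at once. Bounds of this type are due to Montanari and Zhou [12].

**Lemma 1.** *For every $\epsilon>0$, outside an event of exponentially small probability, $\|X\|\le C\sqrt N$ and all $w$ with $|w|\le1$ satisfy*

$$d\big(\nu_w,\ \text{law of }(w\cdot B)\lambda+|w_\perp|z\big)\le|w_\perp|/\sqrt\alpha+\epsilon .$$

*Proof.* The norm bound is standard. Let $\mathcal F\subset\mathbb R^P$ be closed. Gordon's min–max inequality [13], applied to $\min_{|v|=1,\,y\in\mathcal F}\max_{|u|=1}u\cdot(Gv-y)$, gives

$$\mathbb P(Gv\in\mathcal F\text{ for some unit }v)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal F)\le|h|).$$

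Here $g\in\mathbb R^P$ and $h\in\mathbb R^{N-1}$ are independent standard normal vectors. An unbounded $\mathcal F$ is exhausted by compact sets.

Given $\boldsymbol\lambda$, let $\mathcal G$ be the set of $g$ for which the empirical law of the pairs $(\lambda^\mu,g_\mu)$ is within $\epsilon$ of the law of $(\lambda,z)$. Then $\mathbb P(g\notin\mathcal G)$ is exponentially small. Indeed, it suffices to control finitely many bounded averages and the second moment, and Cramér's bound applies to each.

Take $\mathcal F=\{y:\operatorname{dist}(y,\mathcal G)\ge(1+\epsilon)\sqrt N\}$. Outside an exponentially unlikely event, every $Gv$ is then within $(1+\epsilon)\sqrt N$ of some $g\in\mathcal G$. So $Xw$ is within $(1+\epsilon)|w_\perp|\sqrt N$ of $(w\cdot B)\boldsymbol\lambda+|w_\perp|g$ for such a $g$. Divide by $\sqrt P$ and rename $\epsilon$. ∎

## III. The Gibbs weight of a cell

A list divides the sphere into cells, one around each entry. We show that a cell in which $B$ is well localized has a small weight, however it was chosen. The use of many real replicas with a common barycentre follows an idea of Subag [14].

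Fix $K\ge1$ such that $1+(1-q)f_q''\le K$ everywhere, and put

$$\Phi_-(q)=\Phi(q)-\frac1{2K}\Big(\sqrt{2\alpha(1-q)I'(q)}-\sqrt q\Big)^2. \tag{8}$$

This function is continuous on $[0,1)$, and we set $\Phi_-(1)=-\infty$. For $0<q<1$ it equals $\Phi(q)$ exactly when $q$ is a solution.

**Proposition 1.** *Let a finite measurable partition of the sphere be chosen as a function of $X$, and let $\mathcal C$ be the cell containing $B$. There is an auxiliary observation $Y$ such that $m=\mathbb E[B\mid X,\mathcal C,Y]$ satisfies, for every $\epsilon>0$, w.h.p.*

$$\frac1N\ln Z(\mathcal C)\le\max\{\Phi_-(|m|^2)+\epsilon,\ -1/\epsilon\}.$$

*Proof.* **Step 1: concentration of overlaps.** Let $Y=\theta B+\sqrt\theta\,h$, with $h$ an independent standard normal vector. Let $\Gamma$ be the covariance of $B$ given $(X,\mathcal C,Y)$. The gaussian channel satisfies $\partial_\theta\,\mathbb E\operatorname{tr}\Gamma=-\mathbb E\operatorname{tr}\Gamma^2$ (see [15]). Since $\operatorname{tr}\Gamma\le1$, some deterministic $\theta\le\sqrt N$ gives $\mathbb E\operatorname{tr}\Gamma^2\le N^{-1/2}$.

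For this $\theta$ we have $|Y|=O(N^{3/4})$ w.h.p. The conditional density of $B$ obeys

$$\psi(x)\le e^{2|Y|}\prod_\mu L(x\cdot\xi^\mu)\big/Z(\mathcal C). \tag{9}$$

Fix $k\ge2$ and draw $x^1,\dots,x^k$ independently from $\psi$. Together with $x^0=B$, they are conditionally independent and identically distributed. Put $q=|m|^2$. For $i\ne j$, the overlap $x^i\cdot x^j$ has conditional mean $q$ and variance $\operatorname{tr}\Gamma^2+2\,m\cdot\Gamma m$. All these overlaps are therefore $q+o(1)$ in probability.

**Step 2: a first moment bound.** Let $Q$ be the Gram matrix of $x^1,\dots,x^k$, and $\phi_Q$ the centred normal density with covariance $Q$. Put $y^\mu=(x^i\cdot\xi^\mu)_{1\le i\le k}$. For a probability density $p$ on $\mathbb R^k$ depending only on $Q$, define

$$F=(\det Q)^{-(N-k-1)/2}\prod_\mu\frac{p(y^\mu)}{\phi_Q(y^\mu)}.$$

For fixed $x^1,\dots,x^k$, the product has mean one under $\mathbb P_0$. The Gram matrix of $k$ uniform unit vectors has density $(\det Q)^{(N-k-1)/2}$ times a constant that grows polynomially in $N$. Hence $\mathbb E_0\int F\,dx^1\cdots dx^k$ is at most polynomial in $N$.

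When $\|X\|\le C\sqrt N$, we have $\sum_\mu\ln L(x\cdot\xi^\mu)\le CN$ for all unit $x$, and so $Z\le e^{CN}$. By (1) and Markov's inequality, $\int F\le e^{CN}$ w.h.p.

The conditional mean of $F/\prod_i\psi(x^i)$ is at most $\int F$. A second use of Markov's inequality, together with (9), gives w.h.p.

$$k\ln Z(\mathcal C)\le\sum_{\mu,i}\ln L(y_i^\mu)-\ln F+CN. \tag{10}$$

The constant $C$ does not depend on $k$.

If $q>1-\delta$, take $k=2$ and $p=\phi_Q$. Then $\det Q\le3\delta$ w.h.p., and (10) gives $N^{-1}\ln Z(\mathcal C)\le-1/\epsilon$ for small $\delta$. Fix such a $\delta$. From now on we work on the event $q\le1-\delta$, and constants may depend on $\delta$.

**Step 3: the choice of $p$.** Let $s$ be the point of $[0,1-\delta]$ nearest to $Q_{12}$, so that $s=q+o(1)$. Let $\phi_{1-s}$ be the centred normal density of variance $1-s$, and take

$$p(y)=\int D\omega\prod_{i=1}^k\Big[L(y_i)\,\phi_{1-s}(y_i-\omega)\,e^{-f_s(\omega)}\Big].$$

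Each bracket is a probability density in $y_i$. Writing $\bar y$ for the mean of the $y_i$, we have

$$p(y)=\prod_i\big[L(y_i)\phi_{1-s}(y_i-\bar y)\big]\int D\omega\,e^{-kU(\omega,\bar y)},\qquad U(\omega,\bar y)=f_s(\omega)+\frac{(\bar y-\omega)^2}{2(1-s)}.$$

Restrict the last integral to an interval of length $1/k$ around any chosen $\omega$. Its logarithm is then at least

$$-kU(\omega,\bar y)-C(\ln k+\omega^2+\bar y^2).$$

Let $Q_s$ have diagonal entries $1$ and all other entries $s$. Since $\sum_\mu|y^\mu|^2\le CkN$, replacing $Q$ by $Q_s$ in $\det Q$ and $\phi_Q$ changes $\ln F$ by $o(N)$. The eigenvalues of $Q_s$ are $1-s+ks$ on constant vectors and $1-s$ on their complement. Hence

$$\phi_{Q_s}(y)\le\prod_i\phi_{1-s}(y_i-\bar y),\qquad \ln\det Q_s\le k\ln(1-s)+C\ln k .$$

Insert these bounds in (10). The factors $L$ cancel. The $\bar y^\mu$ are the local fields of $\bar x=k^{-1}\sum_{i\ge1}x^i$, and $\omega$ may be chosen separately, even randomly, for each example. Thus w.h.p.

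$$\frac1N\ln Z(\mathcal C)\le\frac12\ln(1-s)+\alpha\,\mathsf E\,U(\omega,\bar y)+\frac Ck\big(\ln k+\mathsf E\,\omega^2+\mathsf E\,\bar y^2\big) \tag{11}$$

for every pair of random variables $(\omega,\bar y)$ with $\bar y\sim\nu_{\bar x}$. Here $\mathsf E$ averages over this pair only.

**Step 4: the choice of $\omega$.** By Step 1,

$$\bar x\cdot B=s+o(1),\qquad |\bar x_\perp|^2=s(1-s)+(1-s)/k+o(1).$$

Lemma 1 therefore couples $\bar y$ with $\omega_0=\sqrt s\,t$, where $t\sim\pi_s$, so that

$$b:=\Big(\frac{\alpha\,\mathsf E(\bar y-\omega_0)^2}{1-s}\Big)^{1/2}\le\sqrt s+Ck^{-1/2}.$$

At this point $\alpha\,\mathsf E\,U(\omega_0,\bar y)=\alpha I(s)+b^2/2$. Now take one gradient step,

$$\omega=\omega_0-\frac{1-s}{K}\,\partial_\omega U(\omega_0,\bar y).$$

Since $\partial_\omega^2U\le K/(1-s)$, this lowers $U$ by at least $(1-s)(\partial_\omega U)^2/(2K)$. Put $b_1^2=2\alpha(1-s)I'(s)$. By (5) and the triangle inequality, $\alpha(1-s)\,\mathsf E(\partial_\omega U)^2\ge(b_1-b)^2$. Hence

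$$\alpha\,\mathsf E\,U(\omega,\bar y)\le\alpha I(s)+\frac{b^2}2-\frac{(b_1-b)^2}{2K}.$$

The right side increases with $b\ge0$, because $K\ge1$. The second moments in (11) are bounded independently of $k$. So (11) is at most $\Phi_-(s)+Ck^{-1/2}$. Choose $k$ large and use the uniform continuity of $\Phi_-$ on $[0,1-\delta]$. ∎

## IV. Local minima of the optimal potential

In this section $q=R^2$ is a stable solution. Put

$$\kappa=\frac{1-q}q,\qquad W=-\kappa\ell,\qquad T(t)=t-W'(t).$$

By (2), $T'=1+(1-q)f_q''$ lies between $\sigma^2/v$ and $K$. The *optimal potential* and its cost function are defined by

$$V(T(t))=W(t)-\tfrac12W'(t)^2,\qquad E(J)=\sum_\mu V(J\cdot\xi^\mu),\quad|J|=1. \tag{12}$$

This is the potential of [2,3], with the sign required by their saddle point equations. At $\gamma=T(t)$ we have $V'=W'$ and $1+V''=1/T'$. Thus $V''$ and $V'''$ are bounded, $\inf V''>-1$, and

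$$W(t)=\min_\gamma\,[V(\gamma)+(\gamma-t)^2/2].$$

Equations (5) and (6) give

$$\alpha\langle W'^2\rangle=1-q,\qquad A:=\alpha\langle W''^2\rangle=1-\frac{q(1-q)}\alpha\,\alpha_{\rm opt}'(q)<1. \tag{13}$$

The second relation is the identity between stability and slope found in [3]. It is used three times below: for a barrier, for an iteration, and for a determinant.

The replica symmetric solution predicts that the local fields have the law $\nu_*$ of $T(t)$, $t\sim\pi_q$. The predicted energy is $Ne_*$, with $e_*=\alpha\int V\,d\nu_*$. Define

$$\mathcal M_\epsilon=\{\text{local minima }J\text{ of }E\text{ such that }d(\nu_J,\nu_*)<\epsilon\}.$$

This set is determined by the examples alone. Its elements have energy $N(e_*+O(\epsilon))$.

**Proposition 2.** *There is $\delta_0>0$ such that the following holds for each $0<\epsilon<\delta_0$ and some $\eta>0$ depending on $\epsilon$.*

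*(a) Outside an exponentially unlikely event, every unit $J$ with $|J\cdot B-R|\le\delta_0$ and $E(J)\le N(e_*+\eta)$ satisfies $|J\cdot B-R|<\epsilon$ and $d(\nu_J,\nu_*)<\epsilon$.*

*(b) W.h.p. $\mathcal M_\epsilon$ contains a vector with $|J\cdot B-R|<\epsilon$.*

*Proof.* (a) For $c$ near $1$, the function $V(\gamma)+(\gamma-t)^2/(2c)$ is uniformly convex in $\gamma$. Call its minimum $W_c(t)$ and its minimizer $T_c(t)$. Then $\partial_cW_c=-W_c'^2/2$. Set

$$\mathcal E(s,c)=\alpha\int W_c\,d\pi_s-\frac{1-s}{2c},\qquad \tau=\frac{\langle W'^2T'\rangle}{\langle W'^2\rangle}.$$

By (4) and (13), at $(s,c)=(q,1)$ we have $\mathcal E=e_*$, both first derivatives vanish, and

$$\mathcal E_{cc}=\alpha\langle W'^2W''\rangle-(1-q)=-(1-q)\tau,\qquad \mathcal E_{sc}=\frac{\alpha\langle W'^2W''\rangle}{2(1-q)}-\frac12=-\frac\tau2 .$$

For the remaining derivative write $\int W\,d\pi_s=-\kappa[I(s)-\mathrm{KL}(\pi_s\|\pi_q)]$. At $s=q$, the relative entropy has second derivative $\langle(\mathcal K\ell)^2\rangle/(4q^2)$. So (4) and (5) give

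$$\mathcal E_{ss}=\frac{\alpha\kappa}{4q^2}\big[\langle(1-\ell'')\ell'^2\rangle-\langle\ell''^2\rangle\big]=\frac{1-q\tau-A}{4q(1-q)}.$$

Along the line $c(s)=1-(s-q)/(2(1-q))$, the terms in $\tau$ cancel:

$$\mathcal E(s,c(s))=e_*+\frac{1-A}{8q(1-q)}(s-q)^2+o\big((s-q)^2\big). \tag{14}$$

Choose $\delta_0$ so small that uniform convexity holds, and (14) is at least $e_*+c_0(s-q)^2$, whenever $|\sqrt s-R|\le\delta_0$.

Let $J$ be as in the statement, $s=(J\cdot B)^2$ and $c=c(s)$. Lemma 1 couples $\gamma\sim\nu_J$ and $t\sim\pi_s$ with $\alpha\,\mathsf E(\gamma-t)^2\le1-s+\eta$. By uniform convexity,

$$E(J)/N\ge\mathcal E(s,c)+c_0\,\mathsf E(\gamma-T_c(t))^2-C\eta .$$

Hence $(s-q)^2+\mathsf E(\gamma-T_c(t))^2\le C\eta$. The law of $T_c(t)$ is within $C|s-q|$ of $\nu_*$. This proves (a) for small $\eta$.

(b) We construct a point of energy close to $Ne_*$ by Bolthausen's iteration [16], used for a similar purpose in [5]. Put

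$$\varphi(z,\lambda)=-W'(R\lambda+\sqrt{1-q}\,z)\big/\sqrt{1-q}.$$

This function is Lipschitz. By (13), $\alpha\,\mathbb E\varphi^2=1$ and $\alpha\,\mathbb E(\partial_z\varphi)^2=A$. Starting from a fixed unit vector $v^0\perp B$, define

$$z^j=Gv^j-\varphi(z^{j-1},\boldsymbol\lambda),\qquad v^{j+1}=\frac1{N-1}\Big[G^{\mathsf T}\varphi(z^j,\boldsymbol\lambda)-v^j\sum_\mu\partial_z\varphi(z_\mu^j,\lambda^\mu)\Big].$$

Here $\varphi$ acts coordinatewise, and $z^0=Gv^0$.

The state evolution theorem [17] gives the following limits in probability, for each fixed $j\ge1$. First, $|v^j|\to1$. Second, the empirical law of $(\lambda^\mu,z_\mu^{j-1},z_\mu^j)$ converges, with second moments, to that of $(\lambda,z,z')$. The variables $z,z'$ are jointly normal, standard and independent of $\lambda$. Their correlation $\varrho_j$ obeys

$$\varrho_1=0,\qquad \varrho_{j+1}=\Theta(\varrho_j):=\alpha\,\mathbb E[\varphi(z,\lambda)\varphi(z',\lambda)].$$

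By Hermite expansion, $\Theta$ is a power series with nonnegative coefficients, with $\Theta(1)=1$ and $\Theta'(1)=A$. Thus $1-\varrho_{j+1}\le A(1-\varrho_j)$, and $\varrho_j\to1$.

Consider $J^j=RB+\sqrt{1-q}\,v^j/|v^j|$. Its local fields have the limiting law of $R\lambda+\sqrt{1-q}\,[z'+\varphi(z,\lambda)]$, which tends to $\nu_*$ as $j\to\infty$. For a large fixed $j$, therefore, $E(J^j)\le N(e_*+\eta)$ w.h.p.

Now minimize $E$ on the closed band $|J\cdot B-R|\le\delta_0$. By (a), the minimizer lies in the interior of the band, so it is a local minimum on the sphere. It has both required properties. ∎

Next we bound the number of these minima. We use the Kac–Rice method as in [7], but apply it to pure noise and transfer the result through (1).

**Proposition 3.** *For every $\eta>0$ and all small enough $\epsilon$, w.h.p.*

$$|\mathcal M_\epsilon|\le Z\,e^{-N\Phi(q)+N\eta}.$$

*Proof.* Let $\gamma=XJ$, $u=V'(\gamma)$ and $\Delta=\operatorname{diag}V''(\gamma)$. The spherical gradient of $E$ is the projection of $X^{\mathsf T}u$ on $J^\perp$. The Hessian $H$ is the compression to $J^\perp$ of $X^{\mathsf T}\Delta X-(\gamma\cdot u)\,\mathrm{Id}$. If $d(\nu_J,\nu_*)<\epsilon$, then

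$$|u|^2/N=1-q+O(\epsilon),\qquad \gamma\cdot u/N=\zeta+O(\epsilon),$$

where

$$\zeta=\alpha\langle TW'\rangle=\alpha\langle W''\rangle-1 .$$

The last equality follows from (13) and $\langle(t-\ell')W'\rangle=\langle W''\rangle$. In the averages below, $V''$ is evaluated at $T(t)$.

**Step 1: the limiting determinant.** Fix deterministic vectors $\gamma^0\in\mathbb R^P$ whose empirical laws tend to $\nu_*$ in $d$, and let $\Delta^0=\operatorname{diag}V''(\gamma^0)$. By the Marchenko–Pastur theorem for real diagonal weights [18], the spectral law of $G^{\mathsf T}\Delta^0G/N$ tends to a compactly supported measure $\Omega$. Its Stieltjes transform $c=\int\Omega(dy)/(y-x)$ solves

$$x=x(c):=-\frac1c+\alpha\Big\langle\frac{V''}{1+cV''}\Big\rangle .$$

Since $V''/(1+V'')=W''$, we have $x(1)=\zeta$. For $0<c\le1$,

$$c^2x'(c)=1-\alpha\Big\langle\Big(\frac{cV''}{1+cV''}\Big)^2\Big\rangle\ge1-A>0 .$$

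The inverse of $x(c)$ thus continues the transform analytically from $-\infty$ to beyond $\zeta$. The Stieltjes transform of a positive measure is singular at the left edge of its support, so the support of $\Omega$ lies to the right of $\zeta$. Moreover,

$$\int\ln(y-x(c))\,\Omega(dy)=\alpha\langle\ln(1+cV'')\rangle-c\,x(c)-\ln c-1 .$$

Indeed, both sides have derivative $-c\,x'(c)$, and their difference vanishes as $c\to0$. At $c=1$,

$$h_*:=\int\ln(y-\zeta)\,\Omega(dy)=\alpha\langle\ln(1+V'')\rangle-\zeta-1. \tag{15}$$

**Step 2: uniformity in $J$.** We claim that w.h.p. all $J$ with $d(\nu_J,\nu_*)<\epsilon$ satisfy

$$|\det H|<N^{N-1}e^{N(h_*+\eta/4)}. \tag{16}$$

Let $\chi(y)=\ln(|y-\zeta|+\eta')$, with $\eta'>0$ so small that $\int\chi\,d\Omega<h_*+\eta/8$. By the Hoffman–Wielandt inequality, $N^{-1}\operatorname{tr}\chi(G^{\mathsf T}\Delta^0G/N)$ is a $C/(\eta'N)$-Lipschitz function of $G$ on $\{\|G\|\le C\sqrt N\}$. Apply gaussian concentration to a Lipschitz extension. On that set, any fixed deviation from $\int\chi\,d\Omega$ has probability at most $e^{-c_0N^2}$. A union bound then covers all $P!$ permutations of $\gamma^0$.

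The vector $XJ$ is within $2\epsilon\sqrt P$ of one of these permutations. Replacing the corresponding diagonal matrix by $\Delta$ changes the normalized trace by at most $C\epsilon/\eta'$. The matrix $G^{\mathsf T}\Delta G$ is the compression of $X^{\mathsf T}\Delta X$ to $B^\perp$. By interlacing, using $J^\perp$ instead costs $O(1/N)$. Finally, $\ln|y-\gamma\cdot u/N|\le\chi(y)$ for small $\epsilon$. This proves (16).

**Step 3: the count.** Let $\mathcal N$ be the number of critical points that satisfy $d(\nu_J,\nu_*)<\epsilon$ and (16). They are almost surely nondegenerate. Indeed, adding $uw^{\mathsf T}$ to $X$, with $w\perp J$, shifts the gradient by $|u|^2w$, so the parametric form of Sard's theorem applies.

Integrate $|\det H|$ over the $J$ that satisfy both conditions and have gradient in a small ball about zero, and divide by the volume of the ball. As the ball shrinks, the lower limit of this ratio is at least $\mathcal N$. Under $\mathbb P_0$, given $\gamma$, the gradient at a fixed $J$ is centred normal with covariance $|u|^2\,\mathrm{Id}$. Fatou's lemma gives

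$$\mathbb E_0\,\mathcal N\le|S^{N-1}|\;\frac{N^{N-1}e^{N(h_*+\eta/4)}}{[2\pi N(1-q-C\epsilon)]^{(N-1)/2}}\;\mathbb P_0\big(d(\nu_J,\nu_*)<\epsilon\big).$$

The area of the sphere is $(2\pi e/N)^{N/2}e^{o(N)}$. By Sanov's theorem and lower semicontinuity of relative entropy, the last probability is at most $\exp N[-\alpha\,\mathrm{KL}(\nu_*\|Dz)+\eta/4]$ for small $\epsilon$. The change of variables $t=\gamma+V'(\gamma)$ gives

$$\alpha\,\mathrm{KL}(\nu_*\|Dz)=\alpha I(q)+\alpha\langle\ln(1+V'')\rangle-\zeta-\frac{1-q}2=\alpha I(q)+h_*+\frac{1+q}2 .$$

Up to an error smaller than $3\eta/4$, the total exponent is therefore

$$\frac12-\frac12\ln(1-q)+h_*-\alpha\,\mathrm{KL}(\nu_*\|Dz)=-\Phi(q).$$

By (1) and Markov's inequality, $\mathcal N\le Ze^{-N\Phi(q)+N\eta}$ w.h.p. By Step 2, $|\mathcal M_\epsilon|\le\mathcal N$ w.h.p. ∎

## V. The optimal list

We first recover the free entropy, whose counterpart for labelled data is known [4]:

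$$N^{-1}\ln Z\to\Phi^*\quad\text{in probability}. \tag{17}$$

The upper bound is Proposition 1 for the trivial partition. If $\Phi^*=0$, the lower bound follows from $\mathbb E[1/Z]=1$.

If $\Phi^*>0$, use Sard's theorem to choose a regular value $\alpha'<\alpha$ of $\alpha_{\rm opt}$ close to $\alpha$. At $\alpha'$, any maximizer of $\Phi$ is a stable solution. Let $Z'$ be the partition function of the first $\lfloor\alpha'N\rfloor$ examples. Propositions 2(b) and 3 give $N^{-1}\ln Z'\ge\Phi^*(\alpha')-\eta$ w.h.p. By (1), $\mathbb E[Z'/Z]=1$, so $Z\ge e^{-N\eta}Z'$ w.h.p. Letting $\alpha'\to\alpha$ and $\eta\to0$ proves (17).

*Proof of Theorem 1.* **Lower bound.** We may fix the randomness of the rule. Given a list $J_1,\dots,J_M$ with $M\le e^{Nr}$, assign $x$ to the first $i$ such that $x\cdot J_i\ge R$. Unassigned points form one further cell.

If the list succeeds, $B$ lies in the cell of some $J_i$, and then $|m|\ge m\cdot J_i\ge R$. Put

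$$\Sigma_+(R)=\Phi^*-\max_{q\ge R^2}\Phi_-(q)\ \ge\ \Sigma(\alpha,R).$$

By Proposition 1 and (17), outside an event of vanishing probability this cell has Gibbs weight at most $e^{-N(\Sigma_+-\eta)}$. Given $X$, the probability that $B$ lies in one of at most $M$ such cells is at most $Me^{-N(\Sigma_+-\eta)}$. The success probability thus tends to zero whenever $r<\Sigma_+(R)$. Since $\Sigma_+$ is continuous, $\Lambda\ge\Sigma_+$. This proves (a).

If no solution attains the maximum in (7), then $\Phi_-<\Phi$ at every maximizer. Hence $\Sigma_+>\Sigma$, which proves necessity in (b).

**Upper bound.** For any stable solution $q$, use the list $\mathcal M_\epsilon$, discarding it when it is too long. Propositions 2(b) and 3, with (17), give

$$\Lambda(\alpha,\sqrt q)\le\Phi^*-\Phi(q). \tag{18}$$

It remains to remove stability. Suppose a solution attains the maximum in (7), and let $q$ be the largest maximizer. It is an upper solution. By (6), $\alpha_{\rm opt}$ exceeds $\alpha$ at points arbitrarily close to $q$ on its right. By the mean value theorem, there are $q'\downarrow q$ with $\alpha'=\alpha_{\rm opt}(q')>\alpha$ and $\alpha_{\rm opt}'(q')>0$.

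The missing $(\alpha'-\alpha)N$ examples can be guessed. Given $B$, a true batch of this size has density $\prod L$ relative to pure noise. This density is w.h.p. at most $e^{N\beta}$, where $\beta=(\alpha'-\alpha)(I(1)+1)$.

Draw $\lceil e^{2N\beta}\rceil$ batches of pure noise. For the analysis only, accept each with probability $e^{-N\beta}\prod L$ if this is at most one, and reject it otherwise. W.h.p. some batch is accepted, and the first accepted batch has the law of a true one up to $o(1)$ in total variation.

The learner appends each batch in turn to $X$, applies the rule for $(\alpha',q')$, and takes the union of the lists. By (18),

$$\Lambda(\alpha,R)\le\big[\Phi^*-\Phi(q')\big]_{\text{at }\alpha'}+2\beta .$$

As $q'\downarrow q$, the right side tends to $\Sigma(\alpha,R)$. ∎

Part (a) can now be applied to the list of minima itself.

**Theorem 2.** *Assume (H). Let $q=R^2$ be a stable upper solution, and put $\Sigma=\Phi^*-\Phi(q)$. For every $\eta>0$ and all small enough $\epsilon$, w.h.p. $\mathcal M_\epsilon$ contains a vector with $|J\cdot B-R|<\epsilon$, and*

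$$e^{N(\Sigma-\eta)}\le|\mathcal M_\epsilon|\le e^{N(\Sigma+\eta)}.$$

*Proof.* Only the lower bound remains. Consider the rule that outputs $\mathcal M_\epsilon$ when it has fewer than $e^{N(\Sigma-\eta)}$ elements, and nothing otherwise. For small $\epsilon$ we have $\Sigma(\alpha,R-\epsilon)>\Sigma-\eta$. By Theorem 1(a), the rule reaches overlap $R-\epsilon$ with vanishing probability. By Proposition 2(b), $\mathcal M_\epsilon$ itself reaches this overlap w.h.p. Hence the probability that it has so few elements tends to zero. ∎

## VI. An example: the two-cluster scenario

Two gaussian clusters of width $\sigma$, centred at $\pm\rho$ with $\rho>0$, satisfy (H). On the line $\rho^2+\sigma^2=1$, where the variance carries no information, a metastable window can be exhibited without numerical work.

On this line $f_0'(0)=f_0''(0)=0$, so (5) gives $I'(q)=o(q)$. Thus $\alpha_{\rm opt}$ diverges at both ends of $(0,1)$. Put

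$$\alpha_1=\min_q\alpha_{\rm opt}(q),\qquad \alpha_G=\min_q\frac{-q-\ln(1-q)}{2I(q)}.$$

The second ratio is the mean of $\alpha_{\rm opt}$ over $(0,q)$ with weight $I'$. It exceeds $\alpha_1$ everywhere and also diverges at both ends. Hence $0<\alpha_1<\alpha_G<\infty$.

For $\alpha_1\le\alpha<\alpha_G$ we have $\Phi<0$ on $(0,1)$, so by Theorem 1(a) any single guess has vanishing overlap. The largest solution $q$ is nevertheless reached by a list, at the exact rate

$$\Lambda(\alpha,\sqrt q)=-\alpha I(q)-\frac q2-\frac12\ln(1-q)>0 .$$

By Sard's theorem this solution is stable for almost every $\alpha$ in the window, and then Theorem 2 applies.

Now consider a folded curve like those computed in [3]. For example, that work finds numerically $\alpha_1=3.79$ and $\alpha_G=4.07$ for $\rho=1.1$ and $\sigma=0.5$. Suppose that $\Phi$ has its global maximum at $q_b\ge0$, followed by one local minimum and one lower local maximum $q$. Then Theorem 1 and (6) give

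$$\Lambda(\alpha,\sqrt q)=\frac12\int_{q_b}^q\frac{s}{1-s}\Big(1-\frac\alpha{\alpha_{\rm opt}(s)}\Big)\,ds. \tag{19}$$

The list size can thus be read from the learning curve alone. The part with negative slope, which is discarded in the replica analysis, contributes to the integral.

Let $q_-\in(q_b,q)$ be the point where $\Phi(q_-)=\Phi(q)$. By Theorem 1(b), $\Lambda(\alpha,R)$ equals (19) on the whole interval $q_-\le R^2\le q$. Learning therefore has a first order transition as a function of the list size. Below the rate (19) the overlap stays under $\sqrt{q_-}$, and just above that rate it reaches $\sqrt q$.

## VII. Metastable solutions, ground states and bayesian learning

We return to the question of [3]. Let $R_b^2$ be the largest maximizer of $\Phi$. Theorem 1(a), applied to the list $\{J,-J\}$, shows that every estimator has $|J\cdot B|\le R_b+o(1)$ in probability. This includes a global minimizer of any potential. The next theorem shows that the predicted energy also fails, by an extensive amount.

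**Theorem 3.** *Assume (H), and let $q$ be a stable, upper and metastable solution. Then $R_b<\sqrt q$, and there is $c_0>0$ such that w.h.p.*

$$\min_JE(J)\le N(e_*-c_0).$$

*Proof.* The first claim holds because $\Phi<\Phi^*$ on $[q,1)$.

Put $R=\sqrt q$ and $\Sigma=\Phi^*-\Phi(q)$. Choose $\delta>0$ with $\Sigma(\alpha,R-2\delta)>\Sigma/2$, and let $\epsilon<\delta$ be small. Choose, as a function of $X$, a maximal $\delta$-separated subset of $\mathcal M_\epsilon$. It reaches overlap $R-2\delta$ w.h.p. As in the proof of Theorem 2, it has at least $e^{N\Sigma/2}$ elements w.h.p.

At most $C/\delta^2$ of these elements lie within $\delta/4$ of any given plane through the origin. We can therefore select $e^{N\Sigma/3}$ of them successively, each at distance at least $\delta/4$ from $\operatorname{span}(B,J')$ for every earlier $J'$.

Let $G'$ be an independent copy of $G$, and put $u_J=V'(XJ)$. Given $(X,B)$, the variables $u_J\cdot G'J_\perp$ are centred gaussians of variance at most $CN$. For two selected points, their difference has standard deviation at least

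$$|u_J|\operatorname{dist}(J_\perp,\mathbb RJ'_\perp)\ge c_0\delta\sqrt N .$$

By Sudakov's minoration and gaussian concentration, one of these variables is w.h.p. below $-c_1N$. The constant $c_1>0$ does not depend on $\epsilon$.

Replace $G$ by $\sqrt{1-\theta^2}\,G+\theta G'$. The law of the training set is unchanged. Since $V''$ is bounded, the new energy of the point just found is w.h.p. at most

$$N(e_*+C\epsilon-c_1\theta+C\theta^2).$$

Choose first $\theta$, then $\epsilon$, small enough. ∎

The minima counted in Theorem 2 nevertheless have a bayesian meaning. They give the bayesian directions of separate pieces of the posterior.

**Theorem 4.** *Assume (H). Let $q=R^2$ be a stable upper solution, and put $\Sigma=\Phi^*-\Phi(q)$. Let $\delta_0$ be as in Proposition 2. For every $\eta>0$ and all small enough $\epsilon$, there are cells $\mathcal C_i$ and distinct vectors $J_i\in\mathcal M_\epsilon$, determined by $X$, such that w.h.p.:*

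*(a) the cells have total Gibbs weight $1-o(1)$, and each has weight between $e^{-N(\Sigma+\eta)}$ and $e^{-N(\Sigma-\eta)}$;*

*(b) the barycentre of the Gibbs measure on $\mathcal C_i$ is within $\eta$ of $RJ_i$;*

*(c) distinct cells are at distance at least $\delta_0/2$, and the points that lie outside a cell but within $\delta_0/2$ of it have exponentially small total weight.*

*Proof.* Fix small $\eta'>0$ and $0<\epsilon'<\delta_0/2$, and then take $\epsilon$ much smaller. Enumerate $\mathcal M_\epsilon$ as $J_1,J_2,\dots$. Let $\mathcal B$ be the set of $x$ such that $\epsilon'\le|x\cdot J_i-R|\le\delta_0$ for some $i$.

By Proposition 2(a), applied with $\epsilon'$, the probability that $B\in\mathcal B$ is exponentially small. This probability is the mean Gibbs weight of $\mathcal B$. So that weight is exponentially small w.h.p.

Let $\mathcal C_i$ consist of the $x\notin\mathcal B$ for which $i$ is the first index with $|x\cdot J_i-R|<\epsilon'$. Two points outside $\mathcal B$ at distance at most $\delta_0/2$ satisfy this inequality for the same indices. This proves (c).

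By Proposition 2(b), $B$ belongs w.h.p. to some $\mathcal C_i$. There are at most $e^{N(\Sigma+\eta')}$ cells, so the cell of $B$ has w.h.p. weight at least $e^{-N(\Sigma+2\eta')}$.

Apply Proposition 1, with the remaining points as one further cell. Since $m$ is an average of points of $\mathcal C_i$, we have $|m\cdot J_i-R|\le\epsilon'$, and so $|m|\ge R-\epsilon'$. As $q$ is an upper local maximum, $\Phi(|m|^2)\le\Phi(q)$ for small $\epsilon'$. With (17), this gives the upper bound on the weight.

The lower bound on the weight forces $\Phi(|m|^2)\ge\Phi(q)-3\eta'$. Since $\Phi<\Phi(q)$ to the right of $q$, the norm $|m|$ is as close to $R$ as we wish when $\eta'$ and $\epsilon'$ are small. Hence $|m-RJ_i|\le\eta/2$ w.h.p. The barycentre of the cell is $\mathbb E[m\mid X,\mathcal C]$ and $|m|\le1$, so (b) holds w.h.p. for the cell of $B$.

Finally, discard the cells that violate the weight bounds or (b). Their mean total weight is the probability that $B$ lies in one of them, which tends to zero. ∎

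By (c), a Markov chain that preserves the Gibbs measure, makes steps shorter than $\delta_0/2$ and starts at equilibrium remains w.h.p. in one cell for an exponentially long time.

## VIII. Conclusion

For gaussian mixtures satisfying (H), every point of the highest branch of the replica learning curve is an optimal performance, including the points above the bayesian one. Reaching it takes $e^{N\Sigma+o(N)}$ guesses, where $\Sigma$ is its free entropy deficit. Where the slope is positive, the optimal potential supplies these guesses as local minima. If the point is metastable, the replica symmetric solution of [3] is one of exponentially many minima with the same limiting distribution of local fields, and the ground state lies extensively below them.

Two quantities are not determined here. One is $\Lambda(\alpha,R)$ when no solution attains the maximum in (7), where we have only shown that it strictly exceeds $\Sigma$. The other is the value of the ground state energy in Theorem 3.
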